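\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\HH}{\mathbb H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp asymptotics of the minimal error constant for NFFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of the nonequispaced fast Fourier transform (NFFT) is measured by the error constant of its window function. For each fixed oversampling factor $\sigma>1$, we determine the infimum of this constant over all real, even, continuous window functions with truncation parameter $m$, up to a factor $1+o(1)$ as $m\to\infty$. The infimum is asymptotic to $\e^{-\gamma m}$ times an almost periodic sequence. The exponent $\gamma$ is explicit and exceeds the Kaiser--Bessel exponent $2\pi\sqrt{1-1/\sigma}$. The almost periodic factor is at least $2$ and is characterized by an extremal problem for bounded holomorphic functions. For all but countably many real $\sigma$, it has no limit. The same asymptotics, including this factor, holds for strictly log-concave window functions of any prescribed finite smoothness.

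\medskip
AMS \emph{Subject Classifications}: 65T50, 41A44, 30E10.
\end{abstract}

\section{Introduction}

The \emph{nonequispaced fast Fourier transform} (NFFT) \cite{DR,Be,St} evaluates a trigonometric polynomial at arbitrary nodes by an oversampled FFT and a short convolution with a window function $\varphi$. Its uniform error is controlled by an error constant $e_\sigma(\varphi)$, which depends on the oversampling factor $\sigma>1$ and the truncation parameter $m$. Potts and Tasche \cite[Sections 4--7]{PT} proved explicit estimates of the form
\begin{equation}\label{eq:old}
e_\sigma(\varphi)=\mathcal O\big(m^{\lambda}\,\e^{-2\pi m\sqrt{1-1/\sigma}}\big)\,.
\end{equation}
Here $\lambda=1$ for the Kaiser--Bessel window functions, and $\lambda=\frac32$ for the $\sinh$-, $\exp$-, and $\cosh$-type window functions with $\sigma\ge\frac54$. Related estimates are due to Fourmont \cite{Fo} and Barnett \cite{Ba}. Barnett also conjectured that this exponential rate is optimal for a majorant of the error constant, in which numerator and denominator are estimated separately.

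The difficulty of designing a window function with minimal error constant is pointed out in \cite{PT2}. For related criteria, window functions have been optimized numerically in \cite{FS,Ja,Ye}, and under smoothness and monotonicity constraints in \cite{JLL}. For the neighboring problem of sampling windows, Chen and Zhang \cite{CZ} recently found the optimal exponent by means of \cite{EY}.

In this paper we solve the minimization problem for $e_\sigma(\varphi)$ asymptotically, including the constant factor. With the Legendre function $P_{-t}$, we set
\begin{equation}\label{eq:const}
I_r:=\int_0^1\sin\big((2r+1)\pi t\big)\,\frac{P_{-t}(\cos\frac\pi\sigma)}{P_{-t}(-\cos\frac\pi\sigma)}\dd t\,,\qquad
\gamma:=\frac{\pi}{I_0}\,,\qquad \alpha_r:=\frac{I_r}{I_0}\,,
\end{equation}
and we regard $\alpha:=(\alpha_r)_{r\ge1}$ as a point of $\mathbb T^{\mathbb N}$, where $\mathbb T:=\mathbb R/\mathbb Z$. Our main result, Theorem \ref{thm:main}, states that for fixed $\sigma>1$,
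\begin{equation}\label{eq:new}
\inf_\varphi e_\sigma(\varphi)=\big(K_\sigma(m\alpha)+o(1)\big)\,\e^{-\gamma m}\,,\qquad m\to\infty\,.
\end{equation}
The infimum runs over all real, even, continuous window functions with truncation parameter $m$. The bounded function $K_\sigma\ge2$ is given by the extremal problem \eqref{eq:K}, in which $m$ does not occur.

For every $\sigma>1$ we have $\gamma>2\pi\sqrt{1-1/\sigma}$, so that \eqref{eq:new} improves \eqref{eq:old} by an exponential factor. For $\sigma=2$, the exponent rises from $\sqrt2\,\pi\approx4.44$ to $\pi^2/2\approx4.93$. Formula \eqref{eq:new} is unchanged if we admit only the nonnegative, monotone window functions of \cite{PT}, or only strictly log-concave ones of fixed finite smoothness. For all but countably many real $\sigma$, the factor $K_\sigma(m\alpha)$ cannot be replaced by a constant (Theorem \ref{thm:osc}).

Several of our ideas come from other problems. Condenser potentials govern Zolotarev's problems for rational functions \cite{Go}. Almost periodic factors given by extremal problems go back to Widom's work on Chebyshev polynomials \cite{Wi}; see \cite{CSYZ} for sets with infinitely many gaps and for the use of subsequences along which the characters converge. Our lower estimate uses a form of two-scale convergence \cite{Ng}. Our construction uses scalar versions of the Riemann--Hilbert method \cite{DZ} and of the $\bar\partial$-method \cite{MM}.

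The paper is arranged as follows. Section \ref{sec:win} fixes the notation. In Section \ref{sec:pot} we compute the potential which produces $\gamma$ and $\alpha$, and in Section \ref{sec:amp} we define $K_\sigma$. Section \ref{sec:low} contains the lower estimate. Matching window functions are constructed in Section \ref{sec:con}, and their log-concavity is shown in Section \ref{sec:shape}. The main results follow in Section \ref{sec:main}.

\section{Window functions and error constants}\label{sec:win}

Let a real $\sigma>1$ be fixed, and put $a:=\pi/\sigma$ and $J:=[-a,a]$. We measure window functions in units of the grid spacing. For $m\in\mathbb N$ we consider three sets:
\begin{itemize}
\item $\mathcal W_m$ consists of all continuous, even functions $\varphi:\mathbb R\to\mathbb R$ which vanish outside $(-m,m)$ and whose Fourier transform
$F(z):=\int_{\mathbb R}\varphi(t)\,\e^{-\ii zt}\dd t$ is positive on $J$.
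\item $\Phi_m$ consists of all $\varphi\in\mathcal W_m$ with $\varphi(0)=1$ which are positive and decreasing on $[0,m)$.
\item For an integer $\nu\ge2$, the set $\Phi_m^\nu$ consists of all $\varphi\in\Phi_m\cap C^\nu(\mathbb R)$ with $(\log\varphi)''<0$ on $(-m,m)$.
\end{itemize}
The \emph{$C(\mathbb T)$-error constant} of $\varphi\in\mathcal W_m$ is
\[
e_\sigma(\varphi):=\max_{\omega\in J,\;x\in\mathbb T}|\mathcal E(\omega,x)|\,,\qquad
\mathcal E(\omega,x):=\frac1{F(\omega)}\sum_{j\in\mathbb Z}\varphi(x+j)\,\e^{-\ii\omega(x+j)}-1\,.
\]
We have $\mathcal E(-\omega,x)=\overline{\mathcal E(\omega,x)}$, and the Fourier series of $\mathcal E(\omega,\cdot)$ is
\begin{equation}\label{eq:alias}
\sum_{r\ne0}\frac{F(\omega+2\pi r)}{F(\omega)}\,\e^{2\pi\ii rx}\,.
\end{equation}
An NFFT with grid size $N_1\ge\sigma N$ and window function $\varphi(N_1\,\cdot)$ replaces $\e^{2\pi\ii nx}$, $|n|\le N/2$, by $\e^{2\pi\ii nx}\big(1+\mathcal E(2\pi n/N_1,N_1x)\big)$. Its uniform error is therefore at most $e_\sigma(\varphi)$ times the $\ell^1$-norm of the coefficients. For rational $\sigma$ and $N_1=\sigma N$, the set $\Phi_m$ is the rescaled set $\Phi_{m,N_1}$ of \cite{PT}. Since the points $2\pi n/N_1$ become dense in $J$, our $e_\sigma(\varphi)$ is then the constant defined in \cite[(2.1)]{PT}.

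We write $z=\xi+\ii y$, denote the upper half-plane by $\HH$, and set
\[
J_r:=J+2\pi r\,,\qquad S:=\bigcup_{r\ne0}J_r\,,\qquad \Omega:=\mathbb C\setminus S\,.
\]
The gaps of $S$ are $\Gamma_0:=(a-2\pi,\,2\pi-a)$ and $\pm\Gamma_r$ with $\Gamma_r:=(2\pi r+a,\,2\pi r+2\pi-a)$, $r\ge1$. Values on the real axis are boundary values from $\HH$. The letters $c$ and $C$ denote positive constants which do not depend on $m$.

We use the extended maximum principle \cite[Theorem 3.6.9]{Ra} in the following form. If a subharmonic function on $\Omega$ is bounded above and has upper limits $\le0$ at all but countably many points of $S$, then it is $\le0$.

\section{Extremal potential}\label{sec:pot}

We look for a function $u$ which is harmonic in $\Omega$, grows like $|y|$, and drops by the same amount from each $\omega\in J$ to each of its aliases $\omega+2\pi r$. It will serve as a model for $\frac1m\log|F|$.

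The Mehler--Dirichlet formula \cite[14.12.1]{DL} gives
\[
P_{-t}(\cos b)=\frac1\pi\int_{-b}^b\frac{\e^{\ii(t-1/2)\xi}}{\sqrt{2\cos\xi-2\cos b}}\dd\xi>0\,,\qquad t\in[0,1]\,,\quad b\in(0,\pi)\,.
\]
This is invariant under $t\mapsto1-t$. Let
$q(z):=(1-2\e^{\ii z}\cos a+\e^{2\ii z})^{-1/2}$ on $\HH$, with $q(\ii\infty)=1$.
Then $q$ is $2\pi$-periodic, and $q(\xi)\,|2\cos\xi-2\cos a|^{1/2}$ equals $\e^{-\ii\xi/2}$ on $(-a,a)$ and $\ii\,\e^{-\ii\xi/2}$ on $(a,2\pi-a)$. Hence
\begin{equation}\label{eq:periods}
\int_{-a}^aq(\xi)\,\e^{\ii t\xi}\dd\xi=\pi P_{-t}(\cos a)\,,\qquad
\int_a^{2\pi-a}q(\xi)\,\e^{\ii t\xi}\dd\xi=\pi\,\e^{\ii\pi t}P_{-t}(-\cos a)\,.
\end{equation}
We define
\[
p(t):=\frac{2\sin\pi t}{\pi P_{-t}(-\cos a)}\,,\qquad Q(z):=\int_0^1p(t)\,\e^{\ii tz}\dd t\,,\qquad
H(z):=\int_0^\infty(qQ)(z+\ii s)\dd s\,.
\]
Since $p(1-t)=p(t)$, $p(0)=0$, and $p'(0)=2$, integration by parts yields $Q(z)=-2(1+\e^{\ii z})z^{-2}+\mathcal O(|z|^{-3})$ on $\overline\HH$. Thus $H$ is continuous on $\overline\HH$ and real on the imaginary axis, and
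\begin{equation}\label{eq:H}
H'=\ii\,qQ\,,\qquad |H(z)|\le\frac C{1+|z|}\,,\qquad H(z)=\frac{2\ii}z+\mathcal O(y^{-2})\quad(y\ge1)\,.
\end{equation}
We extend $h:=\Re H$ to $\mathbb C$ as an even function of $y$. For $\omega\in(-a,a)$ and $r\ne0$ we put
\[
\rho_0(\omega):=\gamma\,q(\omega)Q(\omega)\,,\qquad \rho_r(\omega):=-\gamma\,q(\omega)Q(\omega+2\pi r)\,,\qquad \tau_r:=\rho_0+\rho_r\,.
\]

\begin{lemma}\label{lem:h}
The function $h$ is harmonic in $\Omega\setminus J$, with $h=1$ on $J$ and $h=0$ on $S$. The function $\rho_0$ is even and positive, and
\[
\rho_r\ge0\,,\qquad \sum_{r\ne0}\rho_r=\rho_0\,,\qquad \int_J\rho_0=2\pi\,,\qquad \int_J\rho_r=\pi(\alpha_{r-1}-\alpha_r)\quad(r\ge1)\,.
\]
\end{lemma}

\begin{proof}
The function $\e^{-\ii\xi/2}Q(\xi)=\int_0^1p(t)\cos\big((t-\frac12)\xi\big)\dd t$ is real, even, and positive on $J$. So $\rho_0$ is even and positive, and $H'$ is imaginary on all intervals $J_r$, $r\in\mathbb Z$, and real between them. Therefore $h$ is constant on each $J_r$ and, by reflection, harmonic elsewhere. By \eqref{eq:periods}, its increment from $J_r$ to $J_{r+1}$ is
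\[
\int_0^12\ii\sin(\pi t)\,\e^{(2r+1)\pi\ii t}\dd t\,.
\]
This equals $1$ for $r=-1$, $-1$ for $r=0$, and $0$ otherwise. As $h$ vanishes at infinity, we obtain the stated values, and $h\ge0$ by the maximum principle.

It follows that $\rho_r(\omega)=\gamma\,\partial_yh(\omega+2\pi r)\ge0$ for $r\neq0$. Next, $\sum_{r\in\mathbb Z}Q(\omega+2\pi r)=0$, since this is the Fourier series of $p(t)\e^{\ii t\omega}$ at $t=0$. The integrals follow from \eqref{eq:periods} and \eqref{eq:const}.
\end{proof}

On $\HH$ we now define
\[
U(z):=-\ii z+\frac1\pi\int_J\log\big(1-\e^{\ii(z-\omega)}\big)\,\rho_0(\omega)\dd\omega+\gamma H(z)\,.
\]
Its real part, extended evenly in $y$, is
\begin{equation}\label{eq:u}
u=g+\gamma h\,,\qquad g(z):=\frac1\pi\int_J\log\Big|2\sin\frac{z-\omega}2\Big|\,\rho_0(\omega)\dd\omega\,.
\end{equation}
From now on, $k=(k_j)_{j\ne0}$ denotes a finitely supported integer sequence, and $k\cdot\tau:=\sum_jk_j\tau_j$.

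\begin{lemma}\label{lem:U}
The function $U$ is continuous on $\overline\HH$, satisfies $U(-\bar z)=\overline{U(z)}$, and has the following properties.
\begin{itemize}
\item[\rm(i)] The function $u-|y|$ is bounded, and $U(z)=-\ii z+2\ii\gamma/z+\mathcal O(y^{-2})$ for $y\ge1$.
\item[\rm(ii)] We have $\Im U=0$ on $\Gamma_0$ and $\Im U=\pi(\alpha_r-2r-1)$ on $\Gamma_r$. Thus $U$ continues holomorphically across $\Gamma_0$, and $u$ is harmonic in $\Omega$.
\item[\rm(iii)] For each $r\ne0$ there is a real primitive $\vartheta_r$ of $\tau_r$ such that
\[
U(\omega+2\pi r)=U(\omega)-\gamma-\ii\,\vartheta_r(\omega)\,,\qquad\omega\in J\,.
\]
\item[\rm(iv)] The functions $\beta_r(\omega):=\sqrt{a^2-\omega^2}\,\tau_r(\omega)$ are holomorphic and uniformly bounded in a fixed neighborhood of $J$, and $\beta_r\ge c$ on $J$ for all $r\ne0$.
\item[\rm(v)] For $k\ne0$, the function $k\cdot\tau$ has only finitely many zeros in $(-a,a)$.
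\end{itemize}
\end{lemma}

\begin{proof}
The symmetry follows from the evenness of $\rho_0$, and (i) follows from \eqref{eq:H}. On the real axis, $\partial_yg$ is the periodic extension of $\rho_0$, taken as zero between the intervals $J_r$. Hence $\partial_\xi\Im U=-\partial_yu$ vanishes on all gaps of $S$ and equals $-\tau_r(\omega)$ at $\omega+2\pi r$. With Lemma \ref{lem:h} and the periodicity of $g$, this gives (ii) and (iii). Finally,
\[
\tau_r(\omega)=\gamma\,q(\omega)\int_0^1p(t)\,(1-\e^{2\pi\ii rt})\,\e^{\ii t\omega}\dd t\ge\rho_0(\omega)\,,
\]
which implies (iv). If $k\cdot\tau$ has infinitely many zeros, then it vanishes identically by (iv). Then $\sum_jk_j(1-\e^{2\pi\ii jt})\equiv0$, so $k=0$.
\end{proof}

\begin{lemma}\label{lem:gamma}
For every $\sigma>1$ we have $\gamma>2\pi\sqrt{1-1/\sigma}$.
\end{lemma}

\begin{proof}
The function $v(z):=\Re\sqrt{(2\pi-a)^2-z^2}\ge0$ is subharmonic in $\mathbb C$, vanishes on $S$, and is not harmonic on $\Gamma_1$. So $v-u$ is bounded, subharmonic, and nonconstant in $\Omega$. Let $\omega_*$ minimize $u$ on $J$. By Lemma \ref{lem:U}(iii), $v-u\le\gamma-u(\omega_*)$ on $S$. This inequality is strict in $\Omega$, whence $\gamma>v(\omega_*)\ge v(a)=2\pi\sqrt{1-1/\sigma}$.
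\end{proof}

\section{Extremal problem for the amplitude}\label{sec:amp}

We shall write $F=A\,\e^{mU}$ and call $A$ the amplitude. The $r$th term of \eqref{eq:alias} then oscillates in $\omega$ with local frequency $m\tau_r(\omega)$. It turns out that $A$ fixes only this top frequency, and that all slower oscillations can be chosen freely. This leads to the following norm.

For $\bb=(b_r)_{r\ne0}\in\ell^1$, consider the functions
\begin{equation}\label{eq:G}
G(\theta,x)=\sum_{r\ne0}\Big(2\Re\big(b_r\,\e^{-\ii\theta_r}\big)+\sum_kd_{r,k}\,\e^{\ii k\cdot\theta}\Big)\,\e^{2\pi\ii rx}
\end{equation}
of the real variables $\theta=(\theta_j)_{j\ne0}$ and $x$, with finitely many nonzero coefficients $d_{r,k}=\overline{d_{r,-k}}$. We call these coefficients \emph{admissible at} $\omega\in(-a,a)$ if
\begin{equation}\label{eq:adm}
|k\cdot\tau(\omega)|<\tau_r(\omega)
\end{equation}
whenever $d_{r,k}\ne0$. Let $\|\bb\|_\omega$ be the infimum of $\sup|G|$ over all admissible coefficients. For $\bb\notin\ell^1$, let $\|\bb\|_\omega$ be the supremum over all finite truncations of $\bb$.

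\begin{lemma}\label{lem:norm}
The functional $\|\cdot\|_\omega$ is subadditive and homogeneous. It depends only on the moduli $|b_r|$, is nondecreasing in each of them, and satisfies
\[
2\,\|\bb\|_{\ell^\infty}\le\|\bb\|_\omega\le2\,\|\bb\|_{\ell^1}\,.
\]
It is lower semicontinuous under coordinatewise convergence. Further, $(\omega,\bb)\mapsto\|\bb\|_\omega$ is upper semicontinuous on $(-a,a)\times\ell^1$.
\end{lemma}

\begin{proof}
The admissible coefficients form a real vector space, and a translation of $\theta$ changes the arguments of the $b_r$ arbitrarily. Together with convexity, this proves the first assertions. The choice $d_{r,k}=0$ gives the upper bound.

The bracket $f_r(\theta)$ in \eqref{eq:G} is bounded by $\sup|G|$. By \eqref{eq:adm}, the means $\frac1n\sum_{j=1}^n(-1)^jf_r(\theta+\pi j\tau/\tau_r)$ tend to $2\Re(b_r\e^{-\ii\theta_r})$. This gives the lower bound.

For every $\bb$, the value $\|\bb\|_\omega$ is the supremum over the truncations, which implies lower semicontinuity. Upper semicontinuity holds because \eqref{eq:adm} is an open condition.
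\end{proof}

For $\chi\in\mathbb T^{\mathbb N}$ put $\chi_0:=0$. Let $\mathcal H(\chi)$ be the set of bounded holomorphic functions $A\not\equiv0$ on $\HH$ with $A(-\bar z)=\overline{A(z)}$ such that $\e^{\ii\pi\chi_r}A$ has continuous real boundary values on $\Gamma_r$ for every $r\ge0$. We define
\begin{equation}\label{eq:K}
\begin{gathered}
\bb^A(\omega):=\Big(\frac{A(\omega+2\pi r)}{A(\omega)}\Big)_{r\ne0}\,,\qquad
\mathcal N(A):=\esssup_{\omega\in J}\|\bb^A(\omega)\|_\omega\,,\\
K_\sigma(\chi):=\inf_{A\in\mathcal H(\chi)}\mathcal N(A)\,.
\end{gathered}
\end{equation}
Each $A\in\mathcal H(\chi)$ continues across each gap by reflection, so $\log|A|$ extends to a subharmonic function on $\Omega$. The elements of $\mathcal H(0)$ extend to even holomorphic functions on $\Omega$. The maximum principle and Lemma \ref{lem:norm} give
\begin{equation}\label{eq:max}
\sup_\HH|A|=\esssup_S|A|\le\tfrac12\,\mathcal N(A)\,\max_J|A|\,.
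\end{equation}

We need explicit elements of $\mathcal H(\chi)$. Define $\zeta_r=\zeta_r(z)$ on $\mathbb C\setminus J_r$ by
\[
z=2\pi r+\tfrac a2\,\big(\zeta_r+\zeta_r^{-1}\big)\,,\qquad|\zeta_r|>1\,.
\]
The function $Z:=-\zeta_1\zeta_{-1}$ is even, real on the gaps, and of size $|Z(z)|\asymp(1+|z|)^2$. With principal logarithms on $\HH$ and $\delta\in[-1,1]^{\mathbb N}$, we put
\[
Y:=\log\zeta_0-\log\zeta_1-\frac{4\pi}{a\,\zeta_0}\,,\qquad
W_\delta(z):=\exp\sum_{r\ge1}\delta_r\Big(Y(z-2\pi r)+\overline{Y(-\bar z-2\pi r)}\Big)\,.
\]

\begin{lemma}\label{lem:W}
We have $W_\delta\in\mathcal H(\delta\bmod1)$ and $|\log W_\delta(z)|\le C/(1+y)$, uniformly in $\delta$. The function $W_\delta(z)$ is continuous on $[-1,1]^{\mathbb N}\times\overline\HH$ and positive for $z\in\Gamma_0\cup\ii[0,\infty)$. Moreover, $2\le K_\sigma(\chi)\le C$ for all $\chi$.
\end{lemma}

\begin{proof}
From $\zeta_0=2z/a+\mathcal O(1/z)$ we get $|Y(z)|\le C(1+|z|)^{-2}$. Further, $\Im Y=-\pi$ on $(a,2\pi-a)$, and $\Im Y=0$ on $\mathbb R\setminus[-a,2\pi+a]$. This proves the assertions on $W_\delta$. Since $|b_r^{W_\delta/Z}|\le Cr^{-2}$, Lemma \ref{lem:norm} gives $K_\sigma\le C$. The lower bound follows from \eqref{eq:max}.
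\end{proof}

\begin{lemma}\label{lem:div}
Let $A\in\mathcal H(\chi)$ vanish at $z_0\in J\cup\ii[0,\infty)$. Then $\tilde A(z):=A(z)/(z^2-z_0^2)$ belongs to $\mathcal H(\chi)$, and $|b_r^{\tilde A}(\omega)|\le|b_r^A(\omega)|$ wherever both sides are defined.
\end{lemma}

\begin{proof}
The function $A$ is even near $J$, so $\tilde A$ is bounded. For $\omega\in J$ and $r\ne0$ we have $\omega^2\le(\omega+2\pi r)^2$ and $2z_0^2\le2\pi^2\le\omega^2+(\omega+2\pi r)^2$. Hence $|\omega^2-z_0^2|\le(\omega+2\pi r)^2-z_0^2$.
\end{proof}

Since $A$ has only finitely many zeros on $J$, we may restrict \eqref{eq:K} to amplitudes which are positive on $J$.

\section{Lower estimate for arbitrary window functions}\label{sec:low}

In Sections \ref{sec:low}--\ref{sec:shape}, limits in $m$ are taken along a sequence $m\to\infty$ for which $m\alpha$ converges to a point $\chi$ in the product topology of $\mathbb T^{\mathbb N}$.

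\begin{theorem}\label{thm:low}
For all $m\in\mathbb N$ and $\varphi\in\mathcal W_m$ we have $e_\sigma(\varphi)\ge\e^{-\gamma m}$. If $m\alpha\to\chi$ and $\varphi_m\in\mathcal W_m$, then
\[
\liminf\,\e^{\gamma m}\,e_\sigma(\varphi_m)\ge K_\sigma(\chi)\,.
\]
\end{theorem}

\begin{proof}
Put $\kappa_m:=\e^{\gamma m}e_\sigma(\varphi_m)$ and $A_m:=F_m\,\e^{-mU}$, where $\varphi_m$ is scaled so that $\max_JA_m=1$. Since $|F_m(z)|\le\|\varphi_m\|_{L^1}\e^{m|y|}$, Lemma \ref{lem:U} shows that $A_m\in\mathcal H(m\alpha)$. By \eqref{eq:alias}, the function $\e^{\gamma m}A_m(\omega)\,\mathcal E(\omega,\cdot)$ has the real Fourier coefficients
\[
f_{m,r}(\omega):=A_m(\omega+2\pi r)\,\e^{-\ii m\vartheta_r(\omega)}\,,\qquad r\ne0\,,
\]
and it is bounded by $\kappa_mA_m(\omega)$. Hence $|A_m|\le\kappa_m$ on $S$, and thus everywhere. In particular $\kappa_m\ge1$, which is the first assertion.

We may assume that $\kappa_m\to\kappa<\infty$. Along a subsequence, $A_m\to A$ locally uniformly on $\HH$ and on the gaps, and weak-$*$ in $L^\infty(\mathbb R)$. Then $\max_JA=1$ and $A\in\mathcal H(\chi)$. Fix $n\ge2$, let $\mathcal F_n(t):=\sum_{|j|<n}(1-|j|/n)\,\e^{\ii jt}\ge0$ be the Fej\'er kernel, and set
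\begin{align*}
\Pi_m(\omega,\theta)&:=\prod_{0<|j|<n}\mathcal F_n\big(\theta_j-m\vartheta_j(\omega)\big)\,,\\
G_m(\omega,\theta,x)&:=\Pi_m(\omega,\theta)\sum_{0<|r|<n}\Big(1-\frac{|r|}n\Big)f_{m,r}(\omega)\,\e^{2\pi\ii rx}\,.
\end{align*}
Then $|G_m|\le\kappa_mA_m\Pi_m$. The $G_m$ are trigonometric polynomials of fixed degree in $(\theta,x)$. Along a further subsequence, their coefficients converge weak-$*$ in $L^\infty(J)$ to those of a polynomial $G$.

By Lemma \ref{lem:U}(v) and the Riemann--Lebesgue lemma, $\e^{\ii mk\cdot\vartheta}\to0$ weak-$*$ for $k\ne0$. Hence $\Pi_m(\cdot,\theta)\to1$ weak-$*$. Using a countable dense set of points $(\theta,x)$, we conclude that
\[
\sup_{\theta,x}|G(\omega,\theta,x)|\le\kappa A(\omega)\qquad\text{for almost all }\omega\in J\,.
\]

The coefficient of $\e^{\ii k\cdot\theta}\e^{2\pi\ii rx}$ in $G_m$ is a fixed multiple of
\begin{equation}\label{eq:coef}
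A_m(\omega+2\pi r)\,\e^{\ii m\psi(\omega)}\,,\qquad\psi:=-\vartheta_r-k\cdot\vartheta\,.
\end{equation}
Let $I\subset(-a,a)$ be a compact interval on which $k\cdot\tau<-\tau_r$. Then $\psi$ is holomorphic near $I$ and $\psi'>0$ on $I$. So $|\e^{\ii m\psi(\omega+\ii y)}|\le\e^{-cmy}$ in a thin rectangle above $I$. By Cauchy's theorem, the integral of \eqref{eq:coef} over $I$ is $\mathcal O(1/m)$. Therefore the corresponding coefficient of $G$ vanishes almost everywhere on $\{k\cdot\tau<-\tau_r\}$. Since $f_{m,r}$ is real, the coefficients for $k$ and $-k$ are conjugate, and the same holds on $\{k\cdot\tau>\tau_r\}$.

By Lemma \ref{lem:U}(v), the set $\{|k\cdot\tau|=\tau_r\}$ is finite unless $k\cdot\theta\equiv\pm\theta_r$. For $k\cdot\theta\equiv-\theta_r$, the function \eqref{eq:coef} tends weak-$*$ to $A(\omega+2\pi r)$. Thus for almost all $\omega$, the polynomial $G(\omega,\cdot,\cdot)$ has the form \eqref{eq:G}, with admissible coefficients and
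\[
b_r=\big(1-\tfrac1n\big)\big(1-\tfrac{|r|}n\big)_+\,A(\omega+2\pi r)\,.
\]
So $\|\bb\|_\omega\le\kappa A(\omega)$. Letting $n\to\infty$ and using Lemma \ref{lem:norm}, we obtain $\mathcal N(A)\le\kappa$.
\end{proof}

\section{Nearly optimal window functions}\label{sec:con}

Let $\delta\in[-\frac12,\frac12]^{\mathbb N}$ represent $\chi$. We call $B\in\mathcal H(0)$ \emph{regular} if it continues holomorphically to a neighborhood of $\infty$ and if, for every $r\ne0$, it continues as a function of $\zeta_r$ holomorphically across the circle $|\zeta_r|=1$. A regular function has only finitely many zeros in $\overline\HH$.

\begin{lemma}\label{lem:reg}
Let $\kappa>K_\sigma(\chi)$ and $L_0\in\mathbb N$ be given. Then there are a regular $B$ and finitely many functions $d_{r,k}=\overline{d_{r,-k}}\in C_c^\infty(0,a)$ with the following properties, where $A:=W_\delta B$.
\begin{itemize}
\item[\rm(i)] The function $B$ is positive on $J\cup\ii\mathbb R$ and has a zero of order $L\ge L_0$ at $\infty$.
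\item[\rm(ii)] For $\omega\in\operatorname{supp}d_{r,k}$ we have \eqref{eq:adm} and $B(\omega+2\pi r)\ne0$.
\item[\rm(iii)] For each $\omega\in[0,a]$, the function \eqref{eq:G} with $b_r=A(\omega+2\pi r)$ and $d_{r,k}=d_{r,k}(\omega)$ is bounded by $\kappa A(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $A_0\in\mathcal H(\chi)$, positive on $J$, and $\kappa'$ with $\mathcal N(A_0)<\kappa'<\kappa$.

\emph{Step 1: Decay.} We have $|\arg Z|\le\pi$ on $\overline\HH$, with $\arg Z=0$ on $\Gamma_0$ and $\arg Z=-\pi$ on $\Gamma_r$, $r\ge1$. For small $\eta>0$, the function $X:=Z^\eta\,W_{(-\eta,-\eta,\ldots)}$ is therefore positive on all gaps, and it satisfies $\Re X>0$ and $|X|\asymp(1+|z|)^{2\eta}$. For fixed $j\in\mathbb N$, the function $(1+\varepsilon X)^{-j}\in\mathcal H(0)$ is bounded by $1$ and tends to $1$ uniformly on $J$ as $\varepsilon\to0$. We multiply $A_0$ by it, with large $j$ and small $\varepsilon$. So we may assume that
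\[
A_0=W_\delta\,Z^{-L_0}R\,,\qquad R\in\mathcal H(0)\,,\qquad|R(z)|\le C(1+|z|)^{-2}\,.
\]

\emph{Step 2: Smoothing.} Let $R_r$ be the Cauchy integral of $R$ around $J_r$. It is holomorphic off $J_r$ and vanishes at $\infty$, and $R-R_r$ is holomorphic near $J_r$. Using two fixed ellipses around $J_r$, we see that $|R_r|\le Cr^{-2}$. Liouville's theorem gives $R=\sum_{r\ne0}R_r$. Write $R_r=f_r(1/\zeta_r)$ with $f_r$ bounded and holomorphic in the unit disk, and put
\[
A_n:=W_\delta\,Z^{-L_0}\sum_{0<|r|\le n}f_r\Big(\frac{1-1/n}{\zeta_r}\Big)\,.
\]
Then $A_n\to A_0$ uniformly on $J$ and almost everywhere on $S$. For large $n$, the function $A_n/W_\delta$ is regular, and $|b_r^{A_n}|\le C_0r^{-2}$ on $J$ with $C_0$ independent of $n$. Hence $\bb^{A_n}(\omega)\to\bb^{A_0}(\omega)$ in $\ell^1$ for almost all $\omega$. By Lemma \ref{lem:norm}, the sets
\[
O_n:=\big\{\omega\in(0,a):\ \|\bb^{A_n}(\omega)\|_\omega<\kappa'\,,\ A_n(\omega+2\pi r)\ne0\text{ for all }r\big\}
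\]
are open, and the measures of the compact sets $N_n:=J\setminus(O_n\cup-O_n)$ tend to zero.

\emph{Step 3: The exceptional set.} Fix $r_0$ and $\Lambda$ with
\[
C_0\Big(\e^{-\Lambda}\sum_{r\ne0}r^{-2}+\sum_{|r|>r_0}r^{-2}\Big)<\frac14\,.
\]
By the Weierstrass theorem there are even polynomials $w_n$ with $w_n\ge0$ on $J$, $w_n\ge\Lambda$ on $N_n$, and $\int_0^\pi w_n(a\cos s)\dd s\to0$. Write $w_n(a\cos s)=\Re v_n(\e^{\ii s})$ with a real, even polynomial $v_n$. Then $\Re v_n\ge0$ in the unit disk and $v_n(0)\to0$. By Harnack's inequality, $v_n\to0$ locally uniformly there. Thus
\[
V_n:=\exp\Big(-\sum_{0<|r|\le r_0}v_n(1/\zeta_r)\Big)
\]
is regular, is bounded by $1$, and tends to $1$ uniformly on $J$. On $N_n+2\pi r$, $0<|r|\le r_0$, it satisfies $|V_n|\le\e^{-\Lambda}$. For large $n$, the function $A:=A_nV_n$ therefore fulfills
\begin{equation}\label{eq:two}
\|\bb^A(\omega)\|_\omega<\kappa\quad(\omega\in O_n)\,,\qquad 2\,\|\bb^A(\omega)\|_{\ell^1}<1<\kappa\quad(\omega\in N_n)\,.
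\end{equation}
We remove its finitely many imaginary zeros by Lemma \ref{lem:div}. This preserves \eqref{eq:two}, and $B:=A/W_\delta$ satisfies (i).

\emph{Step 4: The coefficients.} The map $\omega\mapsto\bb^A(\omega)\in\ell^1$ is continuous. By \eqref{eq:two}, each point of $[0,a]$ has a neighborhood on which one fixed family of coefficients gives the bound in (iii). At points of $N_n$ we take the zero family. At points of $O_n$ we choose the neighborhood inside $O_n$ and so small that the family stays admissible. A finite smooth partition of unity combines these families. Since \eqref{eq:G} is affine in the coefficients, (ii) and (iii) follow.
\end{proof}

\begin{theorem}\label{thm:up}
Let $m\alpha\to\chi$, $\kappa>K_\sigma(\chi)$, and $\nu\ge2$ be given. Then for all large $m$ there are $\varphi_m\in\mathcal W_m\cap C^\nu(\mathbb R)$ such that
$\limsup\,\e^{\gamma m}\,e_\sigma(\varphi_m)\le\kappa$.
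\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reg} with $L_0:=\nu+3$. Choose representatives $\delta(m)\in[-1,1]^{\mathbb N}$ of $m\alpha$ with $\delta(m)\to\delta$, and set
\[
M:=\e^{mU}\,W_{\delta(m)}\,B\,.
\]
By Lemmas \ref{lem:U}(ii) and \ref{lem:W}, $M$ is real on all gaps. So it extends to an even holomorphic function on $\Omega$ with $M(\bar z)=\overline{M(z)}$. We turn it into an entire function.

\emph{Step 1: Removing the cuts.} Near $J_r$, $r\ne0$, we write $\zeta_r=\e^{\ii s}$, that is, $z=2\pi r+a\cos s$. Then $\HH$ corresponds to $0<\Re s<\pi$, $\Im s<0$. By Lemma \ref{lem:U}(iii),
\[
U(z)=U(a\cos s)-\gamma-\ii\,\vartheta_r(a)+\ii\int_0^s\beta_r(a\cos t)\dd t\,.
\]
In $\log W_{\delta(m)}$, only $\log\zeta_r=\ii s$ and $1/\zeta_r=\e^{-\ii s}$ fail to continue holomorphically in $z$ to a neighborhood of $J_r$. Hence $U$, $\log W_{\delta(m)}$, and $B$ continue holomorphically in $s$ to a strip $|\Im s|\le2\eta$, with derivatives bounded uniformly in $r$ and $m$.

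We take $\eta$ so small that the ellipses $\{|\zeta_r|\le\e^{2\eta}\}$, $r\in\mathbb Z$, are disjoint, that $\Re\beta_r(a\cos s)\ge c$ in the strip, and that $B\ne0$ for $1<|\zeta_r|\le\e^{2\eta}$, $r\ne0$. For a function of $s$, let a star denote its value at $-s$. The function $M$ is $2\pi$-periodic in $s$. Therefore $M+M^*$ is holomorphic in $z$ on the whole $r$th ellipse, and it equals $2\Re M$ on $J_r$. For $-2\eta\le\Im s\le0$ and large $m$ we have
\begin{equation}\label{eq:star}
\Big|\frac{(\e^{mU}W_{\delta(m)})^*}{\e^{mU}W_{\delta(m)}}\Big|\le\e^{-cm|\Im s|}\,.
\end{equation}
Since $B^*=B$ for large $|r|$, it follows that $|M^*/M|\le C\e^{-cm}$ for $\eta/2\le\log|\zeta_r|\le2\eta$, uniformly in $r$.

Let $D_r:=J_r\cup\{|\zeta_r|<\e^\eta\}$, and define
\[
\mathcal C_r(z):=\frac1{2\pi\ii}\oint_{\partial D_r}\frac{\log(1+M^*/M)(t)}{t-z}\dd t\,,\qquad
\Sigma(z):=\sum_{r\ne0}\big(\mathcal C_r(z)-\mathcal C_r(0)\big)\,.
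\]
Deforming the contour when a point is close to it, we find
\[
|\mathcal C_r(z)-\mathcal C_r(z')|\le C\e^{-cm}\,\frac{1+|z-z'|}{(1+|z-2\pi r|)(1+|z'-2\pi r|)}\,.
\]
Summation over $r$ gives
\begin{equation}\label{eq:Sigma}
|\Sigma(z)|\le C\e^{-cm}\log(2+|z|)\,,\qquad
|\Sigma(z)-\Sigma(\ii y)|\le C\e^{-cm}\log\Big(2+\frac{|\xi|}{1+|y|}\Big)\,.
\end{equation}
On $\partial D_r$, the inner limit of $\Sigma$ minus the outer limit is $\log(1+M^*/M)$. Hence
\[
F^0:=\begin{cases}(M+M^*)\,\e^{-\Sigma}&\text{in }D_r\,,\ r\ne0\,,\\ M\,\e^{-\Sigma}&\text{elsewhere}\end{cases}
\]
extends to an entire function. By symmetry it is even and real on $\mathbb R$.

\emph{Step 2: Adding the slower oscillations.} Let $\varrho\in C_c^\infty(\mathbb R)$ be real and even, with $\varrho=1$ near $0$ and with sufficiently small fixed support. For $w=\omega+\ii y$ put
\[
T_{r,k}(w+2\pi r):=\varrho(y)\,\big(d_{r,k}(\omega)+\ii y\,d_{r,k}'(\omega)\big)\,\e^{m(U(w)-\gamma)+\ii mk\cdot\vartheta(w)}\,,
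\]
and let $T(z):=\sum_{r,k}\big(T_{r,k}(z)+T_{r,k}(-z)\big)$. This function is smooth and even, satisfies $T(\bar z)=\overline{T(z)}$, and is supported in a fixed compact subset of $\bigcup_{r\neq0}D_r$.

On the support of $T_{r,k}$ we have $u(w+2\pi r)=u(w)-\gamma+|\Im\vartheta_r(w)|$. Further, $\bar\partial(d+\ii yd')=\frac\ii2\,y\,d''$. So \eqref{eq:adm} implies
\[
|T|\le C\,\e^{mu-cm|y|}\,,\qquad|\bar\partial T|\le C\,|y|\,\e^{mu-cm|y|}\,.
\]
By Lemma \ref{lem:reg}(ii), $|B|\ge c$ and $|B^*/B|\le\e^{C|y|}$ on the support of $T$. There, \eqref{eq:star} gives $|F^0|\ge c\,\e^{mu}(1-\e^{-cm|y|})$ for large $m$. Consequently $|\bar\partial T/F^0|\le C/m$ almost everywhere. The convolution
\[
\Xi:=\frac1{\pi z}*\frac{\bar\partial T}{F^0}
\]
is continuous, has the same symmetries as $T$, and satisfies $|\Xi|\le C/m$ and $\bar\partial\Xi=\bar\partial T/F^0$. By Weyl's lemma,
\begin{equation}\label{eq:F}
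F_m:=(1-\Xi)\,F^0+T
\end{equation}
is entire. It is even and real on $\mathbb R$, and
\begin{equation}\label{eq:Fbound}
|F_m(z)|\le C\,\e^{mu(z)}\,(1+|z|)^{-L}\,|\e^{-\Sigma(z)}|\le C\,\e^{mu(z)}\,(1+|z|)^{1-L}\,.
\end{equation}
By Lemma \ref{lem:U}(i) and the Paley--Wiener theorem, $F_m$ is the Fourier transform of a real, even function $\varphi_m\in C^{L-3}(\mathbb R)$ supported in $[-m,m]$.

\emph{Step 3: The error constant.} By Lemma \ref{lem:W}, \eqref{eq:Sigma}, and \eqref{eq:F}, we have $F_m(\omega)=\e^{mU(\omega)}(A(\omega)+o(1))$ uniformly on $J$. Thus $\varphi_m\in\mathcal W_m$. For $\omega\in[0,a]$ and $r\ne0$, we obtain in the same way
\[
\e^{m(\gamma-U(\omega))}F_m(\omega+2\pi r)=2\Re\big(A(\omega+2\pi r)\,\e^{-\ii m\vartheta_r(\omega)}\big)+\sum_kd_{r,k}(\omega)\,\e^{\ii mk\cdot\vartheta(\omega)}+\varepsilon_{m,r}(\omega)\,.
\]
Here $\sup_\omega|\varepsilon_{m,r}|$ tends to zero for each $r$ and is at most $C|r|^{1-L}$, so its sum over $r$ tends to zero. The assertion now follows from \eqref{eq:alias} and Lemma \ref{lem:reg}(iii) with $\theta=m\vartheta(\omega)$.
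\end{proof}

\section{Log-concave window functions}\label{sec:shape}

We determine the shape of $\varphi_m$ by the saddle point method. For this we need that, on each horizontal line, $u$ has a strict and nondegenerate maximum on the imaginary axis. In this section $y\ge0$ and $\ell:=1+y$. The function $\psi(w):=U(\ii w)$ is holomorphic near $\mathbb R$, and it is real and even on $\mathbb R$.

\begin{lemma}\label{lem:Theta}
Let $0<|\omega|<\pi$ and $r\in\mathbb Z\setminus\{0\}$ be given, and put
\[
\Theta_{\omega,r}(z):=(\cos z-\cos\omega)\,\frac{(\omega+2\pi r)^2-z^2}{\omega^2-z^2}\,.
\]
Then $|\cos z-\cos\omega|<\Theta_{\omega,r}(\ii y)$ for all $\xi$, and $|\Theta_{\omega,r}(z)|<\Theta_{\omega,r}(\ii y)$ for $\xi\ne0$.
\end{lemma}

\begin{proof}
Write $\Theta:=\Theta_{\omega,r}$, $X:=\omega^2+y^2$, and $\mu:=(\omega+2\pi r)^2-\omega^2\ge4\pi(\pi-|\omega|)$. Then
$\Theta(\ii y)=(\cosh y-\cos\omega)(1+\mu/X)$.
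If $|\omega|\ge\frac\pi2$, both claims follow from $|\cos(zt)|\le\cosh(yt)$ and
\[
\Theta(z)=\cos z+|\cos\omega|+\mu\int_0^1\frac{\sin(\omega(1-t))}\omega\,\cos(zt)\dd t\,.
\]

Now let $|\omega|<\frac\pi2$, so that $\mu>19$. Since $|\cos z-\cos\omega|^2$ is the product of the two numbers $\cosh y-\cos(\xi\pm\omega)$, we have
\begin{equation}\label{eq:cos1}
|\cos z-\cos\omega|\le\cosh y-\cos\omega+d\cos\omega\,,\qquad d:=1-\cos\xi\le\min\{2,\xi^2/2\}\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:cos2}
\frac{\cosh y-\cos\omega}{\cos\omega}\ge\cosh y\cosh\omega-1\ge\cosh\sqrt X-1\ge X\Big(\frac12+\frac X{24}+\frac{X^2}{720}\Big)\,.
\end{equation}
As $\mu>4$, these inequalities give the first claim. For the second we use
\begin{equation}\label{eq:factor}
|t^2-z^2|^2=(t^2+y^2)^2+\xi^2\,(\xi^2+2y^2-2t^2)\,,\qquad t\in\mathbb R\,.
\end{equation}
Hadamard's theorem gives $\Theta(z)=\Theta(0)\prod_j(1-z^2/t_j^2)$ with all $t_j>\frac{3\pi}2$. So \eqref{eq:factor} settles the case $\xi^2+2y^2\le\frac92\pi^2$.

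In the remaining case, $\xi^2+2y^2-2\omega^2\ge\frac45(\xi^2+2X)$. Then \eqref{eq:factor} yields $|\omega^2-z^2|\ge X+\Delta$ with $\Delta:=\frac45\xi^2$. Hence $|\Theta(z)|\le|\cos z-\cos\omega|\,\big(1+\mu/(X+\Delta)\big)$. By \eqref{eq:cos1} and \eqref{eq:cos2}, it suffices to show that
\[
\frac d\Delta\Big(1+\frac X\mu\Big)+\frac d\mu<\frac12+\frac X{24}+\frac{X^2}{720}\,.
\]
If $y\le4$, then $\xi^2>12$ and $d/\Delta<\frac14$, so the left side is less than $0.36+X/76$. If $y>4$, then $d/\Delta\le\frac58$ bounds the left side by $0.74+X/30$, while $X^2/720>0.35$.
\end{proof}

\begin{lemma}\label{lem:ridge}
For all $\xi\in\mathbb R$ and $y\ge0$ we have
\[
u(\xi+\ii y)-u(\ii y)\le-\frac c\ell\,\min\Big\{1,\frac{\xi^2}{\ell^2}\Big\}\,.
\]
In particular, $\psi''(y)\ge c\,\ell^{-3}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:U}(i) and Cauchy's estimates, the even functions $v\mapsto y\,\big(u(yv+\ii y)-y\big)$ tend to $2\gamma/(1+v^2)$ as $y\to\infty$, uniformly on $\mathbb R$ together with two derivatives. This proves the claim for large $y$.

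For bounded $y$ we use the representation
\[
\gamma h(z)=\frac1\pi\sum_{r\ne0}\int_J\log\Big|\frac{z-\omega-2\pi r}{z-\omega}\Big|\,\rho_r(\omega)\dd\omega\,.
\]
Indeed, by Lemma \ref{lem:h} both sides are continuous and have the same Laplacian. Since $\rho_r\le Cr^{-2}\rho_0$, both are $\mathcal O(\log(2+|z|))$ and tend to zero along the imaginary axis. So they coincide by Liouville's theorem. Inserting this in \eqref{eq:u} and averaging over $\pm z$, we obtain
\begin{align*}
u(z)&=\frac1{2\pi}\sum_{r\ne0}\int_J\log|2\,\Theta_{\omega,r}(z)|\,\rho_r(\omega)\dd\omega\,,\\
g(z)&=\frac1{2\pi}\sum_{r\ne0}\int_J\log|2\,(\cos z-\cos\omega)|\,\rho_r(\omega)\dd\omega\,.
\end{align*}
By Lemma \ref{lem:Theta}, $u(z)<u(\ii y)$ for $\xi\ne0$, and $g(z)<u(\ii y)$ for all $\xi$. The function $g$ is continuous and periodic, and $u-g\to0$ as $|\xi|\to\infty$. By compactness, it remains to show that $\psi''(y)=-\partial_\xi^2u(\ii y)\ge0$ never vanishes.

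Suppose that $\psi''(y)=0$. Since $\psi$ is not affine, its Taylor series at $y$ has a first nonzero coefficient $b$ of some order $n\ge3$. From $\Re\psi(y+w)\le\psi(y+\Re w)$ for small $w$, we deduce $b\,\big(\Re w^n-(\Re w)^n\big)\le0$ for all $w\in\mathbb C$. This fails for a nonreal $w$ with $w^n=\operatorname{sign}b$.
\end{proof}

\begin{theorem}\label{thm:shape}
Let $\varphi_m$ be the window functions constructed in the proof of Theorem \ref{thm:up}. Then $\varphi_m/\varphi_m(0)\in\Phi_m^\nu$ for all large $m$.
\end{theorem}

\begin{proof}
Since $\varphi_m$ is even, it suffices to show that
\begin{equation}\label{eq:lc}
\varphi_m(t)>0\,,\qquad(\log\varphi_m)''(t)<0
\end{equation}
for all $t\in[0,m)$. Suppose that this fails at points $t=t_m$ for infinitely many $m$. We may assume that $m(m-t)\to\mu\in[0,\infty]$.

Put $A_m:=F_m\,\e^{-mU}$. Outside the sets $D_r$ we have $A_m=(1-\Xi)\,W_{\delta(m)}B\,\e^{-\Sigma}$, and in particular $A_m(\ii y)>0$. For any sequence $y=y_m\ge0$, let
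\[
\Lambda_m(v):=\frac{A_m(\ell v+\ii y)}{A_m(\ii y)}\,,\qquad v\in\mathbb R\,.
\]
Lemma \ref{lem:reg}(i) gives $B(\ii y)\asymp\ell^{-L}$. By \eqref{eq:Sigma} and \eqref{eq:Fbound}, it follows that
\begin{equation}\label{eq:dom}
|\Lambda_m(v)|\le C\,(1+|v|)^{1-L}\,,\qquad L\ge5\,.
\end{equation}
Using Lemma \ref{lem:W} too, we see that $\Lambda_m(v_m)\to1$ whenever $v_m\to0$, and that $\Lambda_m(v)\to(1-\ii v)^{-L}$ if $y\to\infty$. We shift the Fourier inversion integral to the line $\Im z=y$.

\emph{Case 1: $\mu=\infty$.} Lemma \ref{lem:U}(i) and Cauchy's estimates give
\begin{equation}\label{eq:der}
|U'(z)+\ii|\le C\ell^{-2}\,,\qquad|U''(z)|\le C\ell^{-3}\,,\qquad|U'''(z)|\le C\ell^{-4}\qquad(|\xi|\le\ell)\,.
\end{equation}
Since $\psi'(0)=0$ and $\psi'(\infty)=1$, we can choose $y$ with $m\psi'(y)=t$. Then $m(m-t)\le Cm^2/\ell^2$, so $\lambda:=m/\ell\to\infty$. Put $s:=\sqrt{m\psi''(y)}$. Lemma \ref{lem:ridge} and \eqref{eq:der} show that $s\ell\asymp\sqrt\lambda$. We have
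\[
\frac{s\,\e^{y(t+sx)}}{F_m(\ii y)}\,\varphi_m(t+sx)=\frac1{2\pi}\int_{\mathbb R}\Big[\Lambda_m\Big(\frac v{s\ell}\Big)\,\e^{m(U(v/s+\ii y)-U(\ii y))+\ii tv/s}\Big]\,\e^{\ii xv}\dd v\,.
\]
For fixed $v$, the exponent in the bracket is $-v^2/2+\mathcal O(\lambda^{-1/2})$ by \eqref{eq:der}. By Lemma \ref{lem:ridge} and \eqref{eq:dom}, the bracket is bounded by $C\e^{-cv^2}$ for $|v|\le s\ell$, and by $C\e^{-c\lambda}(1+|v|/\sqrt\lambda)^{1-L}$ otherwise. So it tends to $\e^{-v^2/2}$ in $L^1\big((1+v^2)\dd v\big)$. The left side therefore tends to $\e^{-x^2/2}/\sqrt{2\pi}$ in $C^2$. At $x=0$ this gives \eqref{eq:lc} for large $m$.

\emph{Case 2: $\mu<\infty$.} We choose $y:=1/(m-t)$, so that $y\to\infty$ and $m/y\to\mu$. For $z=\ell v+\ii y$, Lemma \ref{lem:U}(i) shows that $m(U(z)+\ii z)$ is uniformly bounded and tends to $2\gamma\mu/(1-\ii v)$. By \eqref{eq:dom} and dominated convergence,
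\begin{align*}
\frac{\varphi_m(m-x/y)}{\ell\,A_m(\ii y)}&\to\frac1{2\pi}\int_{\mathbb R}(1-\ii v)^{-L}\,\e^{2\gamma\mu/(1-\ii v)+x(1-\ii v)}\dd v\\
&=\sum_{n\ge0}\frac{(2\gamma\mu)^n\,x^{L-1+n}}{n!\,(L-1+n)!}=\frac{x^{L-1}}{(L-1)!}\prod_{n\ge1}\Big(1+\frac{8\gamma\mu x}{j_n^2}\Big)
\end{align*}
in $C^2$ near $x=1$. Here the $j_n$ are the positive zeros of the Bessel function of order $L-1$, see \cite[10.21.15]{DL}. The limit is positive, and its logarithm has a negative second derivative. So \eqref{eq:lc} holds for large $m$ in this case too, which is a contradiction.
\end{proof}

\section{Minimal error constant}\label{sec:main}

Let $\mathcal G$ be the closure of $\{m\alpha:m\in\mathbb N\}$ in the compact metrizable group $\mathbb T^{\mathbb N}$.

\begin{theorem}\label{thm:main}
Let $\sigma>1$ and an integer $\nu\ge2$ be given. Let $\gamma$, $\alpha$, and $K_\sigma$ be defined by \eqref{eq:const} and \eqref{eq:K}. Further let $E_m$ be the infimum of $e_\sigma(\varphi)$ over any one of the sets $\mathcal W_m$, $\Phi_m$, and $\Phi_m^\nu$.

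Then $\gamma>2\pi\sqrt{1-1/\sigma}$, the function $K_\sigma\ge2$ is continuous on $\mathcal G$, and
\[
E_m=\big(K_\sigma(m\alpha)+o(1)\big)\,\e^{-\gamma m}\,,\qquad m\to\infty\,.
\]
The sequence $K_\sigma(m\alpha)$ is almost periodic, and $E_m\ge\e^{-\gamma m}$ holds for every $m\in\mathbb N$.
\end{theorem}

\begin{proof}
The inequalities were shown in Lemmas \ref{lem:gamma} and \ref{lem:W} and in Theorem \ref{thm:low}. Since $\Phi_m^\nu\subset\Phi_m\subset\mathcal W_m$, Theorems \ref{thm:low}, \ref{thm:up}, and \ref{thm:shape} give
\begin{equation}\label{eq:sub}
\e^{\gamma m}E_m\to K_\sigma(\chi)\qquad\text{whenever }m\to\infty\text{ and }m\alpha\to\chi\,.
\end{equation}
By compactness, $m\alpha$ comes arbitrarily close to $0$ for arbitrarily large $m$. So every $\chi\in\mathcal G$ occurs in \eqref{eq:sub}.

Let $\chi^{(j)}\to\chi$ in $\mathcal G$. Choose $m_j\ge j$ such that $m_j\alpha$ is within $1/j$ of $\chi^{(j)}$ and $|\e^{\gamma m_j}E_{m_j}-K_\sigma(\chi^{(j)})|<1/j$. Then $m_j\alpha\to\chi$, and \eqref{eq:sub} yields $K_\sigma(\chi^{(j)})\to K_\sigma(\chi)$. Thus $K_\sigma$ is continuous on $\mathcal G$, and $K_\sigma(m\alpha)$ is almost periodic. Finally, every sequence $m\to\infty$ has a subsequence along which $m\alpha$ converges. Along it, $\e^{\gamma m}E_m-K_\sigma(m\alpha)\to0$.
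\end{proof}

\begin{example}
For $\sigma=2$, the two Legendre functions in \eqref{eq:const} coincide. Hence $I_r=\frac2{(2r+1)\pi}$ and
\[
E_m=\Big(K_2\big(\tfrac m3,\tfrac m5,\tfrac m7,\ldots\big)+o(1)\Big)\,\e^{-\pi^2m/2}\,.
\]
In comparison, the best estimate in \eqref{eq:old} is $\mathcal O\big(m\,\e^{-\sqrt2\,\pi m}\big)$.
\end{example}

It remains to see that the almost periodic factor really oscillates.

\begin{lemma}\label{lem:nonconst}
For every $\sigma>1$, the function $K_\sigma$ is not constant on $\mathbb T^{\mathbb N}$.
\end{lemma}

\begin{proof}
First we show that the infimum in \eqref{eq:K} is attained. Take a minimizing sequence of amplitudes which are positive on $J$ and have maximum $1$ there. It is bounded by \eqref{eq:max}, so a subsequence converges weak-$*$ to some $A\in\mathcal H(\chi)$. By Mazur's lemma, convex combinations of its tails converge almost everywhere. By Lemma \ref{lem:norm}, the inequality $\|(A(\omega+2\pi r))_r\|_\omega\le\kappa A(\omega)$ is preserved under convex combinations and under such limits. So $A$ is a minimizer. By Lemma \ref{lem:div} we may take it positive on $J$.

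Suppose that $K_\sigma\equiv K$. Let $A$ and $\tilde A$ be such minimizers for two points $\chi\ne\tilde\chi$. Put $v_0:=\frac12\log|A\tilde A|$ and $b_r:=\frac12\big(|b_r^A|+|b_r^{\tilde A}|\big)$. Then $\|\bb(\omega)\|_\omega\le K$ almost everywhere. By the inequality of the arithmetic and geometric means,
\[
f(\omega+2\pi r):=v_0(\omega)+\log b_r(\omega)\ge v_0(\omega+2\pi r)\,.
\]
The function $f$ on $S$ is even and bounded above.

Let $\mathcal P$ denote integration against the harmonic measure of $\Omega$, which has the same null sets as Lebesgue measure on $S$. We have $\log|A|\le\mathcal P[\log|A|]$, and likewise for $\tilde A$. Hence $v_1:=\mathcal P[f]\ge v_0$. The function $v_1$ is harmonic in $\Omega$, bounded above, and even in $\xi$ and in $y$. Therefore $v_1=\log|A_1|$ with $A_1\in\mathcal H(\chi')$ for some $\chi'$, and $|b_r^{A_1}|=b_r\,\e^{v_0-v_1}$ almost everywhere on $J$. If $v_1\not\equiv v_0$, then $v_1>v_0$ on $J$ by the strong maximum principle. This gives $\mathcal N(A_1)<K$, which is impossible.

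So $v_1\equiv v_0$, and all the above inequalities between $f$, $v_0$, and the harmonic majorants are equalities. Thus $v:=\log|A/\tilde A|$ satisfies $v=\mathcal P[v]$, and $v(\omega+2\pi r)=v(\omega)$ almost everywhere. It attains its maximum on $J\subset\Omega$ and is therefore constant. Then $A/\tilde A$ is a positive constant, contrary to $\chi\ne\tilde\chi$.
\end{proof}

\begin{theorem}\label{thm:osc}
For all but countably many real $\sigma>1$, the limit points of the sequence $\e^{\gamma m}E_m$ fill a compact interval of positive length.
\end{theorem}

\begin{proof}
By \eqref{eq:sub}, the set of limit points is $K_\sigma(\mathcal G)$. If $I_0,I_1,\ldots$ are linearly independent over $\mathbb Q$, then $\mathcal G=\mathbb T^{\mathbb N}$ by Kronecker's theorem. This group is compact and connected, so the claim follows from Theorem \ref{thm:main} and Lemma \ref{lem:nonconst}. Each $I_r$ is real-analytic in $a\in(0,\pi)$. It therefore suffices to show that no nontrivial finite relation $\sum_rn_rI_r=0$ holds for all $a$.

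Write $\sin^2(a/2)=\e^{-\lambda}$. With the digamma function $\psi_0$, let
\[
\Psi(t):=2\psi_0(1)-\psi_0(t)-\psi_0(1-t)\ge4\log2\,.
\]
We have $P_{-t}(x)={}_2F_1\big(t,1-t;1;\frac{1-x}2\big)$. The expansions of ${}_2F_1$ at $0$ and at $1$ (see \cite[15.8.10]{DL}) give
\[
P_{-t}(\cos a)=1+\mathcal O(\e^{-\lambda})\,,\qquad
P_{-t}(-\cos a)=\frac{\sin\pi t}\pi\,\big(\lambda+\Psi(t)+\mathcal O(\lambda\e^{-\lambda})\big)
\]
as $\lambda\to\infty$, uniformly in $t\in(0,1)$. A relation valid for all $a$ would thus imply
\[
f(\lambda):=\int_0^1\frac{D(t)}{\lambda+\Psi(t)}\dd t=\mathcal O(\e^{-\lambda})\,,\qquad D(t):=\sum_rn_r\,\frac{\sin((2r+1)\pi t)}{\sin\pi t}\,.
\]
The function $f(w^{3/2})$ is bounded and holomorphic for $\Re w>0$, and it decays faster than every exponential on the positive axis. By the Phragm\'en--Lindel\"of principle, $f\equiv0$. Now $f$ is the Stieltjes transform of the image of $D(t)\dd t$ under $\Psi$, so this image measure is zero. Both $D$ and $\Psi$ are symmetric about $\frac12$, and $\Psi$ is strictly decreasing on $(0,\frac12]$. Hence $D\equiv0$, and all $n_r$ vanish.
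\end{proof}

\section*{Conclusion}

For fixed $\sigma>1$ and $m\to\infty$, the minimal $C(\mathbb T)$-error constant of real, even, continuous window functions is asymptotic to $K_\sigma(m\alpha)\,\e^{-\gamma m}$. This is exponentially smaller than the estimates \eqref{eq:old}. Positivity, monotonicity, log-concavity, and any fixed finite smoothness together cost only a factor $1+o(1)$.

Our upper estimate is asymptotic, so it does not replace the explicit estimates of \cite{PT} for small $m$. We have no closed formula for $K_\sigma$. Theorem \ref{thm:osc} also leaves open whether $K_\sigma(m\alpha)$ varies with $m$ for a given rational oversampling factor such as $\sigma=2$.

\end{document}
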